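# A Short Proof of the Universality of Benign Overfitting in Binary Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum margin classifier can fit every mislabelled training point and still predict almost optimally. Hashimoto, Volgushev and Zwiernik (2025) proved this for a general class of mixtures and found a phase transition in the test error. Their proof identifies the classifier with the least squares interpolator and then analyzes an explicit inverse of the Gram matrix. We give a short proof that needs neither step. Complementary slackness gives one scalar inequality for the inner product of the classifier with the signal, and one feasible point bounds its norm. The same argument covers noiseless and noisy labels as well as weak and strong signals. It recovers the general theorems of that paper at full strength, including the matching lower bound, and shows that several of their hypotheses can be dropped.

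**Keywords:** benign overfitting; binary classification; complementary slackness; maximum margin; over-parametrization.

## 1. Introduction

Over-parametrized models often predict well even after interpolating noisy labels. This behavior is called benign overfitting (Bartlett et al., 2020). A basic example is the maximum margin linear classifier trained on a mixture with means $\pm\mu$. This classifier is defined by inequality constraints and has no closed form, which is the main obstacle to analyzing it.

**Maximum margin classifiers on mixtures: existing proofs.** Chatterji and Long (2021) treated weak signals by following the path of gradient descent. Cao, Gu and Belkin (2021) and Wang and Thrampoulidis (2022) showed that, under suitable conditions, every observation is a support vector, so that the classifier equals the minimum norm interpolator $w_{\rm LS}$. Hashimoto, Volgushev and Zwiernik (2025), henceforth HVZ, extended this approach to heavy tails, unequal norms, and strong signals with label noise. They invert the Gram matrix by the Woodbury identity, estimate a family of bilinear forms, and check positivity of each dual coefficient, regime by regime. This takes more than a dozen lemmas. Tsigler et al. (2025) obtained related bounds for $w_{\rm LS}$ and for ridge regression.

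Three works that do not pass through $w_{\rm LS}$ are the closest to ours in method. Shamir (2023) showed that the maximum margin classifier asymptotically minimizes a weighted squared hinge loss on the informative coordinates. Frei et al. (2023) argued directly from the Karush–Kuhn–Tucker (KKT) conditions. Karhadkar et al. (2024) split the classifier into a signal part and an orthogonal part, and compared its norm with that of an explicit feasible vector. We use all three ideas. As Table 1 indicates, none of these works covers the theorems of HVZ.

*Table 1. Summary of the closest proofs.*

| Work | Method | Scope |
|---|---|---|
| Shamir (2023) | squared hinge loss | asymptotic, fixed number of informative coordinates |
| Frei et al. (2023) | bounds on each KKT multiplier | nearly orthogonal predictors, hence weak signal |
| Karhadkar et al. (2024) | explicit feasible vector | Gaussian noise orthogonal to a strong signal, small fraction of flips |
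| HVZ | $\hat w=w_{\rm LS}$, Woodbury identity | general mixtures, weak and strong signal, any flip rate below $1/2$ |

**Overview of the contribution.** We reprove the main results of HVZ, namely their Theorem 3.2 (noiseless) and Theorem 3.5 (noisy), together with their two-sided Theorem 3.6. The proof never determines which observations are support vectors. It writes the vector of KKT multipliers as a positive part and uses that taking positive parts does not increase Euclidean distances. All entrywise estimates disappear, and only the single condition (3) below is needed. The only results we quote in the proof are the KKT theorem and, as in HVZ, the convergence of gradient descent on separable data.

Section 2 describes the model, and Section 3 states the results and outlines the proof. Section 4 explains the geometry and Section 5 discusses what remains open. Appendix A gives an application to Gaussian mixtures. The complete proof of the two main theorems consists of Lemma 3.4 and Sections S1–S2 of the supplement. The lower bound is proved in Section S3.

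## 2. Setting and Notations

We work in the general model of HVZ.

**(M)** Let $y$ be uniform on $\{-1,1\}$, let $z\in\mathbb R^p$ be a random vector independent of $y$, and set $x=y\mu+z$ for a fixed $\mu\in\mathbb R^p$. The observed label $y_{\rm N}$ is obtained by flipping $y$, independently, with probability $\eta\in[0,1/2)$. The training data are $n$ independent copies $(x_i,y_{{\rm N},i})$ of $(x,y_{\rm N})$.

We assume $\mu\ne0$, since the error bounds are vacuous otherwise. For linearly separable data, the maximum margin classifier is

$$
\hat w=\arg\min\|w\|^2\quad\text{subject to}\quad\langle w,y_{{\rm N},i}x_i\rangle\ge1,\quad i=1,\dots,n. \tag{1}
$$

**Theorem 2.1** (Soudry et al., 2018, Theorem 3). *Suppose the data are linearly separable. Let $w_t$ be the gradient descent iterates for the loss $n^{-1}\sum_i\log(1+e^{-\langle w,y_{{\rm N},i}x_i\rangle})$, with a sufficiently small constant step size. Then $w_t/\|w_t\|\to\hat w/\|\hat w\|$.*

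**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms. Inequalities between vectors and the positive part $(\cdot)_+$ are entrywise. The relation $\asymp$ means equality up to universal constant factors. The test error of $w$ on a fresh observation is $\mathcal R(w)=\mathbb P_{(x,y_{\rm N})}(\langle w,y_{\rm N}x\rangle<0)$. When $\langle w,\mu\rangle>0$, we put

$$
\zeta(w)=\frac{\|w\|}{\langle w,\mu\rangle}.
$$

## 3. Main Results

Let $\check Z$ be the $n\times p$ matrix with rows $z_i^\top/\|z_i\|$. Whenever it appears, the $z_i$ are assumed nonzero. The hypotheses of HVZ involve five events:

$$
\begin{aligned}
E_1&=\{\|\check Z\check Z^\top-I_n\|\le\varepsilon\},\\
E_2&=\{\|\check Z\mu\|\le\alpha_2\|\mu\|,\ \ \|\check Z\mu\|_\infty\le\alpha_\infty\|\mu\|\},\\
E_3&=\{\max_i\|z_i\|\le M\},\\
E_4&=\{|S-n\rho|\le\beta n\rho\},\\
E_5&=\{|\theta S-(1-2\eta)n\rho|\le\gamma n\rho\}.
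\end{aligned}
$$

Here and below,

$$
S=\sum_{i=1}^n\frac1{\|z_i\|^2},\qquad
\theta=\frac1S\sum_{i=1}^n\frac{y_iy_{{\rm N},i}}{\|z_i\|^2},\qquad
r=\|\mu\|\sqrt S. \tag{2}
$$

Thus $\theta$ is a weighted empirical version of $1-2\eta$, and $r$ is a scale-free signal strength.

### 3.1. Test error bounds in the noiseless case

**Theorem 3.1** (HVZ, Theorem 3.2). *In model (M) with $\eta=0$, assume (i) or (ii).*

*(i) The events $E_1,\dots,E_4$ hold with $\beta\in[0,1/2)$ and, for a sufficiently large constant $C$,*

$$
\begin{gathered}
\|\mu\|\sqrt{(1-\beta)n\rho}\ge C\alpha_2,\qquad
\alpha_2\|\mu\|\sqrt{(1+\beta)n\rho}\le\tfrac14,\\
\varepsilon M\sqrt{(1+\beta)n\rho}\le\tfrac14,\qquad
M\alpha_\infty\|\mu\|(1+\beta)n\rho<\tfrac3{32}.
\end{gathered}
$$

*(ii) The event $E_3$ holds and $\|\mu\|\ge CM$ for some $C>2$.*

*Then gradient descent converges in direction to $\hat w$ and, for a universal constant $c$,*

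$$
\mathcal R(\hat w)\le c\,\|\mathbb E[zz^\top]\|\left(\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\right).
$$

Our proof shows that $C=15$ suffices in (i). It does not use the condition on $\alpha_\infty$.

### 3.2. Test error bounds in the noisy model

**Theorem 3.2** (HVZ, Theorem 3.5). *In model (M) with $\eta\in(0,1/2)$, let $C=\max\{22/\eta,\ 17/(1-2\eta)\}$. Assume that $E_1,\dots,E_5$ hold with*

$$
\max\{\varepsilon,\beta,\gamma\}\le\frac{\min\{\eta,1-2\eta\}}8,\qquad
\varepsilon M\sqrt{n\rho}\le\frac\eta2,\qquad
\|\mu\|\ge\frac{C\alpha_2}{\sqrt{n\rho}},
$$

*and that (i) or (ii) holds.*

*(i) $\alpha_2\|\mu\|\sqrt{n\rho}\le1/30$ and $\alpha_\infty\|\mu\|Mn\rho\le1/64$.*

*(ii) $\|\mu\|\ge C\alpha_\infty M$ and $\max\{\alpha_2^2,\ \alpha_2\alpha_\infty M\sqrt{n\rho}\}\le1/C$.*

*Then gradient descent converges in direction to $\hat w$ and, for a universal constant $c$,*

$$
\mathcal R(\hat w)\le\eta+\frac{c\,\|\mathbb E[zz^\top]\|}{(1-2\eta)^2}\left\{\eta n\rho+\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\right\}.
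$$

We have kept the original hypotheses to ease comparison. Every condition involving $M$ or $\alpha_\infty$ can be deleted, both here and in the next theorem.

**Theorem 3.3** (HVZ, Theorem 3.6). *Under the hypotheses of Theorem 3.2, we have $\langle\hat w,\mu\rangle>0$ and*

$$
\zeta(\hat w)^2\asymp\frac1{(1-2\eta)^2}\left\{\eta n\rho+\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\right\}.
$$

*Suppose also that $z/\|z\|$ is independent of $\|z\|$, and that its density relative to the uniform law on the sphere takes values in $[f_{\min},f_{\max}]$. Then*

$$
f_{\min}\,\kappa(1/\zeta(\hat w))\le\mathcal R(\hat w)-\eta\le f_{\max}\,\kappa(1/\zeta(\hat w)).
$$

*Here $\kappa(t)=\frac{1-2\eta}2\,\mathbb P(\|z\||u_1|>t)$, with $u$ uniform on the sphere and independent of $z$.*

### 3.3. Proof outline

As in HVZ, the first step reduces the test error to $\zeta$.

**Lemma 3.4.** *Suppose $\langle w,\mu\rangle>0$, and let $P_w=\mathbb P(|\langle w,z\rangle|>\langle w,\mu\rangle)$. Then*

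$$
\mathcal R(w)\le\eta+\frac{1-2\eta}2P_w\le\eta+\|\mathbb E[zz^\top]\|\,\zeta(w)^2 .
$$

*The first inequality is an equality if $\mathbb P(|\langle w,z\rangle|=\langle w,\mu\rangle)=0$.*

*Proof.* Since $yx=\mu+yz$ and $y$ is a uniform sign independent of $z$, we have $\mathbb P(\langle w,yx\rangle<0)=P_w/2$. Conditioning on the flip gives $\mathcal R(w)\le(1-\eta)P_w/2+\eta(1-P_w/2)$, with equality when ties have probability zero. Markov's inequality for $\langle w,z\rangle^2$ gives the second bound. $\square$

If $z$ has finite sub-Gaussian norm $\|z\|_{\psi_2}$, one can instead use $P_w\le2\exp\{-\zeta(w)^{-2}\|z\|_{\psi_2}^{-2}\}$. This gives the exponential versions of Theorems 3.1 and 3.2.

The substance of the theorems lies in the following deterministic result.

**Proposition 3.5.** *Suppose that $\|\check Z\check Z^\top-I_n\|\le\varepsilon$, that $\|\check Z\mu\|\le\alpha_2\|\mu\|$, that $\theta>0$, and that*

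$$
\varepsilon+\alpha_2^2+\frac{\alpha_2}r\le\frac\theta3. \tag{3}
$$

*Define*

$$
\zeta_*^2=\frac1{\theta^2}\left\{(1-\theta^2)S+\frac{2-\theta^2}{\|\mu\|^2}+\frac1{S\|\mu\|^4}\right\}. \tag{4}
$$

*(a) The data are linearly separable, $\langle\hat w,\mu\rangle>0$, and $\zeta(\hat w)^2\le22\,\zeta_*^2$.*

*(b) Conversely, $\zeta(\hat w)^2\ge\zeta_*^2/67$.*

To prove (a), we bound $\|\hat w\|$ from above using a feasible point, and $\langle\hat w,\mu\rangle$ from below using complementary slackness. Theorems 3.1(i) and 3.2 then follow by checking (3). Theorem 3.1(ii) has a direct proof of a few lines. Part (b) is needed only for lower bounds.

## 4. Geometry behind the Proof and the Phase Transition

This section is motivation and is not used in the proofs.

Suppose that $\mu,z_1,\dots,z_n$ are exactly orthogonal and $\theta>0$. Prescribing $\langle w,\mu\rangle=m$ costs $m^2/\|\mu\|^2$ in squared norm. The margin still missing at observation $i$ must be supplied along $z_i$, at cost $(1-y_iy_{{\rm N},i}m)_+^2/\|z_i\|^2$. With $q=(1-\theta)/2$, the total cost divided by $S$ is

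$$
H(m)=\frac{m^2}{r^2}+(1-q)(1-m)_+^2+q(1+m)_+^2 .
$$

This is a penalized form of Shamir's weighted squared hinge loss. Its minimizer is $m_*=\theta r^2/(1+r^2)$, its minimum is $1-\theta m_*$, and consequently $\zeta(\hat w)=\zeta_*$. The phase transition is the saturation of $m_*$ at $r\approx1$. For large $r$ the cost tends to $(1-\theta^2)S$, which explains the term $\eta n\rho$.

Under near orthogonality, the values of the cost are perturbed by a relative error of order $\varepsilon$. Since $H(0)-H(m_*)<r^2$, comparing values does not even determine the sign of $m$ when $r^2\ll\varepsilon$. The slope $H'(0)=-2\theta$, however, does not depend on $r$. We therefore perturb the equation $H'(m)=0$. The result is inequality (S.4), the central step of the proof.

## 5. Discussion and future directions

HVZ derive their results for heavy-tailed and sub-Gaussian mixtures from the general theorems by showing that $E_1,\dots,E_5$ have high probability. Those concentration estimates are separate from the theorems reproved here and apply unchanged.

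We do not recover their intermediate identity $\hat w=w_{\rm LS}$, which can fail under (3). For example, take two clean observations with label $1$ and

$$
z_1,z_2\perp\mu,\qquad\|z_1\|=1,\qquad\|z_2\|=5,\qquad\langle z_1,z_2\rangle=5/4 .
$$

Then (3) holds with $\varepsilon=1/4$ and $\alpha_2=0$, but $\hat w=x_1/\|x_1\|^2$ satisfies the second constraint strictly.

It would be interesting to extend the argument to covariances with a few large eigenvalues, as studied for ridge regression by Tsigler et al. (2025). The scalar $m$ would then become a low-dimensional vector.

## Appendix A. Isotropic Gaussian mixtures

For isotropic Gaussian mixtures, the hypothesis $\varepsilon M\sqrt{n\rho}\le\eta/2$ leads HVZ to require $p\gtrsim n^2$. Without that hypothesis, their threshold $\|\mu\|\asymp(p/n)^{1/4}$ extends to all $p\gg n$.

**Corollary A.1.** *In model (M), let $z\sim\mathcal N(0,I_p)$ and fix $\eta\in[0,1/2)$. Suppose $n\to\infty$ and $p/n\to\infty$. Then $\mathcal R(\hat w)\to\eta$ in probability if and only if $n\|\mu\|^4/p\to\infty$.*

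*Proof.* For $p\ge n$ the data are almost surely separable. With $\Phi$ the standard normal distribution function,

$$
\mathcal R(\hat w)=\eta+(1-2\eta)\,\Phi(-\langle\hat w,\mu\rangle/\|\hat w\|)\ge\eta+(1-2\eta)\Phi(-\|\mu\|).
$$

Both sides of the claimed equivalence therefore force $\|\mu\|\to\infty$, which we now assume.

Let $Z$ have rows $z_i^\top$. With probability at least $1-2e^{-n/2}$, its singular values lie within $2\sqrt n$ of $\sqrt p$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\|ZZ^\top/p-I_n\|\to0$ in probability, and in particular $\max_i|\|z_i\|^2/p-1|\to0$. Also $\mathbb E\|Z\mu\|^2=n\|\mu\|^2$. Taking the smallest admissible $\varepsilon$ and $\alpha_2$, and using the law of large numbers for $\theta$, we obtain

$$
\varepsilon=o_P(1),\qquad\alpha_2^2=O_P(n/p),\qquad S=(1+o_P(1))\frac np,\qquad\theta=1-2\eta+o_P(1).
$$

Thus $\alpha_2/r=O_P(1/\|\mu\|)$, and (3) holds with probability tending to one. On that event $\zeta(\hat w)\asymp\zeta_*$. The first two terms of (4) tend to zero, and the third does so exactly when $p/(n\|\mu\|^4)\to0$. $\square$

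## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* **117**.

Cao, Y., Gu, Q. and Belkin, M. (2021). Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*. arXiv:2104.13628.

Chatterji, N. S. and Long, P. M. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *J. Mach. Learn. Res.* **22**.

Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Frei, S., Vardi, G., Bartlett, P. L. and Srebro, N. (2023). Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*. arXiv:2303.01462.

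Hashimoto, I., Volgushev, S. and Zwiernik, P. (2025). Universality of benign overfitting in binary linear classification. arXiv:2501.10538.

Karhadkar, K., George, E., Murray, M., Montúfar, G. and Needell, D. (2024). Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.

Shamir, O. (2023). The implicit bias of benign overfitting. *J. Mach. Learn. Res.* **24**(113).

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.* **19**.

Tsigler, A., Chamon, L. F. O., Frei, S. and Bartlett, P. L. (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

Wang, K. and Thrampoulidis, C. (2022). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting, and regularization. *SIAM J. Math. Data Sci.* **4**.

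## Supplement: Proofs of the results in model (M)

### S1. Proof of Proposition 3.5(a)

Multiplying $\mu$ and all $z_i$ by a common positive factor preserves the hypotheses, and divides both $\zeta(\hat w)$ and $\zeta_*$ by that factor. We may therefore assume $S=1$, so that $r=\|\mu\|$.

Put $a_i=1/\|z_i\|$ and $b_i=y_iy_{{\rm N},i}/\|z_i\|$. Then $a$ and $b$ are unit vectors with $\langle a,b\rangle=\theta\le1$. Let $U$ have rows $y_{{\rm N},i}z_i^\top/\|z_i\|$. Dividing the $i$th constraint of (1) by $\|z_i\|$ turns the constraints into

$$
Uw+\langle w,\mu\rangle b\ge a .
$$

To separate the direction of $\mu$, set

$$
h=\frac{U\mu}r,\qquad V=U-\frac{h\mu^\top}r,\qquad G=VV^\top=UU^\top-hh^\top,\qquad\tilde b=b+\frac hr .
$$

Then $V\mu=0$. Since $U$ differs from $\check Z$ only in the signs of its rows, we have $\|h\|\le\alpha_2$ and

$$
\|G-I_n\|\le\varepsilon+\alpha_2^2\le\tfrac13,\qquad\|\tilde b-b\|\le\alpha_2/r. \tag{S.1}
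$$

Write $w=m\mu/r^2+v$, where $m=\langle w,\mu\rangle$ and $v\perp\mu$. Problem (1) becomes

$$
\text{minimize}\quad m^2/r^2+\|v\|^2\quad\text{subject to}\quad Vv+m\tilde b\ge a. \tag{S.2}
$$

We compare it with the quadratic

$$
Q(t)=t^2/r^2+\|a-tb\|^2=1-2\theta t+(1+r^{-2})t^2 .
$$

Its minimizer is $m_*=\theta/(1+r^{-2})$, and

$$
Q(m_*)/m_*^2=\theta^{-2}(1+r^{-2})(1-\theta^2+r^{-2})=\zeta_*^2 .
$$

**Step 1: a feasible point.** The pair $m=m_*$, $v=V^\top G^{-1}(a-m_*\tilde b)$ satisfies the constraints of (S.2) with equality. Hence the data are separable, and (S.1) gives

$$
\|\hat w\|^2\le\frac{m_*^2}{r^2}+\frac32\|a-m_*\tilde b\|^2
\le(1+3\alpha_2^2)\frac{m_*^2}{r^2}+3\|a-m_*b\|^2\le3\,Q(m_*). \tag{S.3}
$$

**Step 2: complementary slackness.** From now on $(m,v)$ is the solution of (S.2), so $m=\langle\hat w,\mu\rangle$. The constraints are linear, so the KKT theorem provides $\lambda\ge0$ such that

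$$
v=V^\top\lambda,\qquad m/r^2=\langle\lambda,\tilde b\rangle,\qquad
s:=G\lambda+m\tilde b-a\ge0,\qquad\lambda_is_i=0\ \text{ for all }i .
$$

From $\langle\lambda,s\rangle=0$ we get

$$
\tfrac23\|\lambda\|^2\le\lambda^\top G\lambda=\langle\lambda,a\rangle-m^2/r^2\le\|\lambda\|,
$$

so $\|\lambda\|\le3/2$.

The vectors $\lambda$ and $s$ are nonnegative and have disjoint supports. Therefore $\lambda=(\lambda-s)_+$, a standard way of writing complementarity (see Cottle, Pang and Stone, 1992). Explicitly,

$$
\lambda=\big(a-mb+(I_n-G)\lambda-m(\tilde b-b)\big)_+ .
$$

The positive part is 1-Lipschitz, so (S.1) yields

$$
\|\lambda-(a-mb)_+\|\le(\varepsilon+\alpha_2^2)\|\lambda\|+|m|\,\alpha_2/r .
$$

Let $q=(1-\theta)/2<1/2$, which is the sum of $a_i^2$ over the flipped observations. Define

$$
\varphi(m)=\langle(a-mb)_+,b\rangle=(1-q)(1-m)_+-q(1+m)_+ .
$$

Then $m/r^2-\varphi(m)=\langle\lambda,\tilde b-b\rangle+\langle\lambda-(a-mb)_+,b\rangle$. By the Cauchy–Schwarz inequality and (3),

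$$
\Big|\frac m{r^2}-\varphi(m)\Big|\le\Big(\varepsilon+\alpha_2^2+\frac{\alpha_2}r\Big)\|\lambda\|+\frac{\alpha_2}r|m|
\le\frac\theta2+\frac\theta3|m|. \tag{S.4}
$$

**Step 3: solving the scalar inequality.** If $m\le0$, then

$$
\varphi(m)-m/r^2\ge(1-q)(1+|m|)-q\ge\theta+|m|/2,
$$

which contradicts (S.4). Hence $m>0$, and so $\varphi(m)\ge(1-q)(1-m)-q(1+m)=\theta-m$. Now (S.4) gives $m/r^2+\frac43m\ge\theta/2$, which implies $m\ge\frac38m_*$. Together with (S.3), this gives

$$
\zeta(\hat w)^2=\frac{\|\hat w\|^2}{m^2}\le\frac{64}3\,\frac{Q(m_*)}{m_*^2}\le22\,\zeta_*^2 .\qquad\square
$$

### S2. Proofs of Theorems 3.1 and 3.2

By Theorem 2.1 and Lemma 3.4, it suffices to prove that the data are separable, that $\langle\hat w,\mu\rangle>0$, and that $\zeta(\hat w)^2$ obeys the corresponding bound.

*Proof of Theorem 3.1 under (i).* Here $\theta=1$. By $E_3$ and $E_4$, we have $M^2(1+\beta)n\rho\ge M^2S\ge1$, so $\varepsilon\le1/4$. By $E_4$ and the two conditions on $\alpha_2$, we have $\alpha_2/r\le1/C$ and $\alpha_2r\le1/4$. Multiplying them gives $\alpha_2^2\le1/(4C)$. The left side of (3) is therefore at most $\frac14+\frac5{4C}$, which is at most $\frac13$ for $C\ge15$. Proposition 3.5(a) applies, and since $S\ge n\rho/2$,

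$$
\zeta(\hat w)^2\le22\left(\frac1{\|\mu\|^2}+\frac2{n\rho\|\mu\|^4}\right).\qquad\square
$$

*Proof of Theorem 3.1 under (ii).* All points $y_ix_i$ lie in the ball with center $\mu$ and radius $\|\mu\|/2$. Every $w$ in this ball satisfies $\langle w,\mu\rangle\ge\|\mu\|^2/2$ and $\|w\|\le3\|\mu\|/2$. In particular, $\mu$ separates the data. By the KKT conditions for (1), $\hat w$ is a positive multiple of a convex combination of the $y_ix_i$, and hence of a point in the ball. Thus $\langle\hat w,\mu\rangle>0$ and $\zeta(\hat w)\le3/\|\mu\|$. $\square$

*Proof of Theorem 3.2.* Since $\min\{\eta,1-2\eta\}\le1/3$, we have $\beta\le1/24$. Also $\gamma\le(1-2\eta)/8$ and $\beta+\gamma\le\eta/4$. The events $E_4$ and $E_5$ therefore give

$$
\Big|\frac S{n\rho}-1\Big|\le\frac1{24},\qquad
\Big|\frac{\theta S}{n\rho}-(1-2\eta)\Big|\le\frac{1-2\eta}8,\qquad
\Big|\frac{(1-\theta)S}{n\rho}-2\eta\Big|\le\frac\eta4. \tag{S.5}
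$$

In particular, $\theta\ge\frac78\cdot\frac{24}{25}(1-2\eta)\ge\frac34(1-2\eta)$.

The bound $\alpha_2^2\le1/C$ is assumed in (ii). In (i) it follows by multiplying $\alpha_2/(\|\mu\|\sqrt{n\rho})\le1/C$ and $\alpha_2\|\mu\|\sqrt{n\rho}\le1/30$. In both cases $\alpha_2/r\le\sqrt{24/23}\,/C$. Since $1/C\le(1-2\eta)/17$,

$$
\varepsilon+\alpha_2^2+\frac{\alpha_2}r\le\Big(\frac18+\frac1{17}+\frac1{16}\Big)(1-2\eta)\le\frac{1-2\eta}4\le\frac\theta3 .
$$

So Proposition 3.5(a) applies. By (S.5), we have $S\asymp n\rho$, $\theta\asymp1-2\eta$ and $(1-\theta^2)S\asymp\eta n\rho$. Substituting into (4) gives

$$
\zeta_*^2\asymp\frac1{(1-2\eta)^2}\left\{\eta n\rho+\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\right\}, \tag{S.6}
$$

which completes the proof. $\square$

### S3. Proofs of Proposition 3.5(b) and Theorem 3.3

*Proof of Proposition 3.5(b).* Keep the notation of Section S1, and recall that $m>0$. We have $U\hat w\ge a-mb$, $\|U\|^2\le4/3$ and $m/r\le\|\hat w\|$. Hence

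$$
H(m):=m^2/r^2+\|(a-mb)_+\|^2\le\tfrac73\|\hat w\|^2 .
$$

Suppose first that $m\le1$. Then $\varphi(m)=\theta-m$, so (S.4) gives $m\le2m_*$. Also $H(m)=Q(m)\ge Q(m_*)$. Thus $H(m)/m^2\ge\zeta_*^2/4$.

Suppose next that $m>1$. Then $\varphi(m)\le-qm$, so dividing (S.4) by $m$ gives $r^{-2}+q\le\frac56\theta$. This says $r^{-2}+\frac12\le\frac43\theta$, and hence $m_*\ge3/8$. Since $Q(1)=r^{-2}+4q$,

$$
\frac{H(m)}{m^2}\ge r^{-2}+q\ge\frac{Q(1)}4\ge\frac{Q(m_*)}4=\frac{m_*^2\zeta_*^2}4\ge\frac9{256}\zeta_*^2 .
$$

In both cases $\zeta(\hat w)^2\ge\frac37\cdot\frac9{256}\,\zeta_*^2\ge\zeta_*^2/67$. $\square$

*Proof of Theorem 3.3.* Condition (3) was verified in the proof of Theorem 3.2, so the order of $\zeta(\hat w)^2$ follows from Proposition 3.5 and (S.6).

Since $\alpha_2<1$, we have $p\ge2$. The density assumption then makes ties in Lemma 3.4 a null event, so

$$
\mathcal R(\hat w)-\eta=\frac{1-2\eta}2\;\mathbb P_z\left(\|z\|\,\Big|\Big\langle\frac{\hat w}{\|\hat w\|},\frac z{\|z\|}\Big\rangle\Big|>\frac1{\zeta(\hat w)}\right).
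$$

Condition on $\|z\|$ and bound the density of $z/\|z\|$ by $f_{\min}$ from below and by $f_{\max}$ from above. For $u$ uniform on the sphere, $\langle\hat w/\|\hat w\|,u\rangle$ has the same law as $u_1$. This gives both inequalities. $\square$
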